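# Fourth-order criteria without false maxima for separating N complex sources from about N² samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study separation criteria computed from $n$ samples, when $N$ independent, non-Gaussian, second-order circular sources must all be recovered. Two criteria on the unitary group are built by giving graded weights to the output powers.

The first concerns noise-free unitary mixtures of constant modulus sources. If $n\ge CN^2$, then with high probability all its local maxima separate exactly. This fails for every block with $n<N^2-N$.

The second concerns invertible mixtures of sub-Gaussian sources whose kurtoses have arbitrary signs and are bounded away from zero. For a fixed confidence level and $n\ge CN^2\log N$, all its local maxima have total interference $O(N^2/n)$.

Gradient ascent with SVD normalization, run in stages for the second criterion, almost surely reaches such solutions.

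## 1 INTRODUCTION

A standard approach to blind separation whitens the observations and then maximizes a contrast over the unitary group [1]. Moreau [2] showed that sums of moduli of output cumulants are contrasts. He maximized their sample versions by a gradient step followed by an SVD normalization, and left convergence open. Success depends on the local maxima of the *sample* criterion. We ask how short the data block can be if a criterion is to have no false maximum.

With exact cumulants, false maxima have been excluded for one output [3] and for some real multi-output criteria [4][5]. Local search is also known to work with polynomially many samples [6]. However, where every output mixes all sources equally, the kurtosis contrast has curvature of order $1/N$ only, which small errors can reverse.

Spectral and sum-of-squares methods are more robust [7][8]. About $N^2$ samples suffice for the algebraic constant modulus method [9], and for FastICA with a spectral initialization [10]. For real sources, [10] also gives the minimax interference $N/n$ per source, and low-degree evidence that polynomial-time methods need $N^2$ samples up to logarithms.

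With a single non-Gaussian source, smoothing the contrast also reaches $N^2$ samples [11]. But smoothing exploits a partial trace of the cumulant tensor, and this is a multiple of the identity when all sources have the same kurtosis.

We show that about $N^2$ samples suffice for a criterion that recovers all sources with no special initialization (Theorems 1 and 2). This does not lower the sample size of spectral methods. It makes that size, up to a logarithm in the general case, available to local ascent. Section 5 shows that the underlying robustness is impossible for marginal contrasts with a fixed smooth nonlinearity.

The cumulant operator that we use comes from [12]. Graded weights on an isospectral manifold go back to Brockett [13], and nonsymmetrical contrasts to [14]. With exact cumulants, our first criterion is the off-diagonal norm considered in [15]. The new step is to bound the effect of errors although the gaps between weights are far smaller than the perturbation.

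## 2 PROBLEM FORMULATION

We observe $x(t)=Ga(t)$, $t=1,\dots,n$. The vectors $a(t)\in\mathbb C^N$ are i.i.d., with independent components satisfying
$$\mathrm Ea_j=\mathrm Ea_j^2=0,\qquad \mathrm E|a_j|^2=1,\qquad \mathrm E\exp(|a_j|^2/K^2)\le2. \tag{1}$$
The kurtoses are $\kappa_j=\mathrm E|a_j|^4-2$. We write $\hat{\mathrm E}$ for the sample mean and put $\hat R=\hat{\mathrm E}aa^H$. Two settings are considered.

- **(U)** $G$ is unitary, as in the simulations of [2], and $z=x$.
- **(W)** $G$ is any invertible matrix, and $z=(\hat{\mathrm E}xx^H)^{-1/2}x$.

In both, $z=Q\tilde a$ with $Q$ unitary, where $\tilde a=a$ in (U) and $\tilde a=\hat R^{-1/2}a$ in (W). For a unitary separator $H$, the output is
$$y=Hz=S\tilde a,\qquad S=HQ .$$
A matrix is *separating* if it is the product of a unitary diagonal matrix and a permutation.

Hermitian matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}XY$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, and the induced norm of an operator on Hermitian matrices. We write $X=\operatorname{Diag}X+\operatorname{off}X$ and $\mathcal D_wX=\operatorname{diag}(w_jX_{jj})$. The rows of the identity are $e_j$, and $\Pi_j=e_j^He_j$. Finally, $L=1+\ln N$.

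With $\Xi=\tilde a\tilde a^H-I$, the sample cumulant operator is
$$\mathcal TX=\hat{\mathrm E}\big[\langle\Xi,X\rangle\,\Xi\big]-X .$$
It is self-adjoint, and in (U) its expectation is $\mathcal D_\kappa$ by (1). For real diagonal $\Lambda$ and $X=S^H\Lambda S$,
$$S(\mathcal TX)S^H=\hat{\mathrm E}\big[(y^H\Lambda y-\operatorname{tr}\Lambda)(yy^H-I)\big]-\Lambda .$$
Hence $\langle X,\mathcal TX\rangle$ and $\|\mathcal TX\|$ can be computed from the outputs alone.

A point $S$ is *second-order stationary* for $F$ if, for every skew-Hermitian $A$, the function $t\mapsto F(e^{tA}S)$ has zero first derivative and nonpositive second derivative at $0$. Every local maximum of a smooth function is such a point.

The matrix $p_{ij}=|s_{ij}|^2$ is doubly stochastic. We put $p_j(I)=\sum_{i\in I}p_{ij}$. For every real vector $f$,
$$\|\operatorname{off}(S^H\operatorname{diag}(f)S)\|^2=\|f\|^2-\sum_j\Big(\sum_ip_{ij}f_i\Big)^2=\frac12\sum_{j,i,k}p_{ij}p_{kj}(f_i-f_k)^2. \tag{2}$$

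## 3 SOURCE SEPARATION CRITERIA

The first three propositions are deterministic. Let $\mathcal A$ be self-adjoint with
$$\|\mathcal A-\mathcal D_w\|\le\epsilon,\qquad 1\le w_j\le\bar w .$$
For distinct real weights $\lambda_i$, define
$$F(S)=\langle X,\mathcal AX\rangle,\qquad X=S^H\Lambda S,\qquad\Lambda=\operatorname{diag}(\lambda).$$

**Proposition 1.** *Let $S$ be second-order stationary for $F$. Then $\mathcal AX+\epsilon X=S^H\operatorname{diag}(h)S$ for a real vector $h$. The slopes $q_{ik}=(h_i-h_k)/(\lambda_i-\lambda_k)$ are nonnegative, and for every $j$ and $\tau>0$,*
$$\sum_{i\ne k:\ q_{ik}\le\tau}p_{ij}p_{kj}\le\tau. \tag{3}$$

*Proof:* Replacing $\mathcal A$ by $\mathcal B=\mathcal A+\epsilon\,\mathrm{Id}$ adds a constant to $F$, and $\mathcal B\succeq\mathcal D_w$. Along $e^{tA}S$, the first two derivatives of $X$ are $S^H\Delta S$ and $S^H[\Delta,A]S$, where $\Delta=[\Lambda,A]$. Since $\Delta_{ik}=(\lambda_i-\lambda_k)A_{ik}$, the matrix $\Delta$ ranges over all Hermitian matrices with zero diagonal.

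The first-order condition therefore makes $S(\mathcal BX)S^H$ diagonal, which defines $h$. We have $[\Delta,A]_{ii}=-2\sum_k(\lambda_i-\lambda_k)|A_{ik}|^2$. So the second-order condition gives, for every $j$,
$$(S^H\Delta S)_{jj}^2\le\langle S^H\Delta S,\mathcal B(S^H\Delta S)\rangle\le\sum_{i\ne k}q_{ik}|\Delta_{ik}|^2. \tag{4}$$

Taking $\Delta$ supported on one pair shows that $q_{ik}\ge0$. Next take $\Delta_{ik}=s_{ij}s_{kj}^*$ on the pairs occurring in (3), and zero elsewhere. If $\pi$ is the left side of (3), then (4) gives $\pi^2\le\tau\pi$. ∎

We call a pair *flat* if $q_{ik}\le\tau$. Inequality (3) says that no source puts much mass on flat pairs. We use it with two choices of weights.

**Proposition 2.** *Let $\lambda_i=i$ and $\mathcal A=\operatorname{Diag}+\mathcal E$, with $\|\mathcal E\|\le2^{-22}$. Every second-order stationary point of $F$ satisfies*
$$\|\operatorname{off}X\|\le2^{20}\,\|\mathcal E(\operatorname{Diag}X)\|.$$

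*Proof:* Take $\epsilon=2^{-22}$ and $\tau=2^{-18}$. Put
$$\omega=\|\operatorname{off}X\|,\quad e=\|\mathcal E(\operatorname{Diag}X)\|,\quad \sigma=\|\operatorname{off}(S^H\operatorname{diag}(h)S)\|,\quad \nu=(1+\epsilon)\lambda-h.$$
We have $\|\mathcal EX\|\le\epsilon\omega+e$ and $S^H\operatorname{diag}(\nu)S=\operatorname{off}X-\mathcal EX$. Hence
$$\sigma\le2\epsilon\omega+e,\qquad\|\nu\|\le(1+\epsilon)\omega+e. \tag{5}$$

An interval of indices is called flat if its endpoints form a flat pair. Its length $\ell$ is the difference of its endpoints. Since $h$ is nondecreasing, it varies by at most $\tau\ell$ on a flat interval. Any two points of that interval with $|\nu_i|<\ell/8$ are thus at distance less than $\ell/4+\tau\ell\le\ell/2$. So at least half of its $\ell+1$ points satisfy $|\nu_i|\ge\ell/8$.

Let $r_i$ be the greatest length of a flat interval containing $i$, or $0$ if there is none. For $t>0$, the set $\{r_i>t\}$ is a union of flat intervals longer than $t$. A minimal subcover covers each point at most twice. Therefore
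$$\#\{i:r_i>t\}\le4\,\#\{i:|\nu_i|>t/8\}.$$
Integrating against $2t\,dt$ gives $\|r\|^2\le256\|\nu\|^2$.

A flat pair satisfies $(i-k)^2\le r_ir_k$. By the Cauchy–Schwarz inequality and (3),
$$\sum_j\sum_{\text{flat}}p_{ij}p_{kj}(i-k)^2\le\sqrt\tau\sum_j\sum_ip_{ij}r_i^2=\sqrt\tau\,\|r\|^2\le\tfrac12\|\nu\|^2 .$$
Every other pair satisfies $|i-k|\le|h_i-h_k|/\tau$. Applying (2) to $\lambda$ and to $h$, we obtain $\omega^2\le\sigma^2/\tau^2+\|\nu\|^2/4$. With (5), this yields
$$\omega\le\Big(\frac18+\frac{1+\epsilon}2\Big)\omega+\Big(2^{18}+\frac12\Big)e,$$
and the claim follows. ∎

Proposition 2 is useful when the error vanishes on diagonal matrices. For general errors we choose weights with about the same energy on every dyadic block of indices.

**Proposition 3.** *Let $\lambda_i=i^{-1/2}$. Every second-order stationary point of $F$ satisfies*
$$1-\max_jp_{1j}\le4000\,\bar w^2(4\epsilon^2L)^{1/3}.$$

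*Proof:* We may assume that $\epsilon>0$, and that $\tau=(4\epsilon^2L)^{1/3}$ satisfies $4000\bar w^2\tau<1$. Put
$$b_j=w_jX_{jj}=w_j\sum_ip_{ij}\lambda_i,\qquad\sigma_j^2=\sum_ip_{ij}(h_i-b_j)^2 .$$
We need three estimates. First,
$$\sum_j\sigma_j^2=\|\mathcal AX+\epsilon X-\mathcal D_wX\|^2\le4\epsilon^2L=\tau^3 .$$
Second, any $m$ diagonal entries of $X$ sum to at most $\lambda_1+\dots+\lambda_m\le2\sqrt m$. Hence
$$\#\{j:b_j\ge u\}\le4\bar w^2/u^2. \tag{6}$$
Third, suppose that $\lambda_i-\lambda_k\ge u>0$ on $I\times I'$. Each such pair is flat or has $h_i-h_k>\tau u$. By (3) and Markov's inequality,
$$p_j(I)\,p_j(I')\le\tau+\sigma_j^2/(\tau u)^2. \tag{7}$$

We now show that $h_1\ge1/8$. Otherwise, let $m$ be the largest power of two such that $2m-1\le N$ and $h_m<\lambda_m/8$. Put $t=m^{-1/2}$ and $I=\{m,\dots,2m-1\}$. As $h$ is nonincreasing, we have $h_i<t/8$ and $\lambda_i>t/\sqrt2$ on $I$. Define a set $B$ of sources as follows.

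- If $4m-1>N$, let $B=\{j:b_j\le t/4\}$.
- Otherwise, maximality of $m$ gives $h_i\ge h_{2m}\ge t/(8\sqrt2)$ on $I$. Let $B=\{j:t/16\le b_j\le t/4\}$.

In both cases $|B|\le1024\bar w^2m$, by $N<4m$ or by (6). Also $|h_i-b_j|\ge t/40$ for $i\in I$ and $j\notin B$, so
$$\sum_{j\notin B}p_j(I)\le1600\,m\tau^3 .$$

For $j\in B$ we have $\sum_ip_{ij}\lambda_i\le t/4$. The set $I'=\{k:\lambda_k\le t/2\}$ therefore has $p_j(I')\ge1/2$. By (7) with $u=t/5$, we get $p_j(I)\le2\tau+50m\sigma_j^2/\tau^2$. Summing over all sources,
$$m=\sum_jp_j(I)\le m\,(1600\tau^3+2048\bar w^2\tau+50\tau)<m,$$
which is impossible. Thus $h_1\ge1/8$.

The sources with $b_j<1/16$ now contribute at most $256\tau^3$ to $\sum_jp_{1j}$. By (6) there are at most $1024\bar w^2$ other sources. For these, (7) with $u=1/4$ gives $p_{1j}(1-p_{1j})\le\tau+16\sigma_j^2/\tau^2$. Hence
$$1-\max_jp_{1j}\le\sum_jp_{1j}(1-p_{1j})\le256\tau^3+1024\bar w^2\tau+16\tau .\qquad∎$$

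We turn to the sampling error $\mathcal E=\mathcal T-\mathcal D_\kappa$. Besides its norm, we need
$$\beta^2=\sum_{l\ne j}\Big(|(\mathcal E\Pi_j)_{lj}|^2+|(\mathcal E^2\Pi_j)_{lj}|^2\Big). \tag{8}$$

**Proposition 4.** *Assume (1) and either (U) or (W). There are $c,C>0$, depending only on $K$, such that if $n\ge CN^2$, then with probability at least $1-4e^{-cN}$,*
$$\|\mathcal E\|+\|\hat R-I\|\le CN/\sqrt n .$$
*For $0<\alpha<1$, outside a further event of probability at most $\alpha$, we also have $\beta\le CN/\sqrt{\alpha n}$.*

*Proof:* The spectral norm of $\hat R-I$ is at most $C\sqrt{N/n}$ with probability $1-2e^{-cN}$ [16, Theorem 4.6.1]. This gives the bound on $\|\hat R-I\|$.

Consider first (U). We use Theorem 1 of [17], which concerns $n\ge d$ independent vectors $v_t\in\mathbb R^d$. It assumes that their unit marginals have $\psi_1$ norm at most $K'\ge1$, and that $\max_t\|v_t\|\le K'\sqrt d\,(n/d)^{1/4}$ with probability $1-e^{-\sqrt d}$. It concludes that their sample second-moment operator is within $CK'^2\sqrt{d/n}$ of its mean, with probability $1-2e^{-c\sqrt d}$.

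Take $v_t=\Xi(t)$ and $d=N^2$. By the Hanson–Wright inequality [16, Theorem 6.2.1], $\xi_U=\langle\Xi,U\rangle$ has $\psi_1$ norm at most $C\|U\|$. The second hypothesis follows from $\|\Xi\|\le\|a\|^2+\sqrt N$, Bernstein's inequality and a union bound. Thus $\|\mathcal E\|\le CN/\sqrt n$.

For $\beta$, write $\mathcal E=n^{-1}\sum_tZ_t$, where $Z_tU=\xi_U(t)\Xi(t)-U-\mathcal D_\kappa U$ is centered. For each $j$, let $U$ run over an orthonormal basis of the zero-diagonal Hermitian matrices supported on row and column $j$. There are fewer than $2N^2$ pairs $(j,U)$. Each has $\mathrm E\langle U,\mathcal E\Pi_j\rangle^2\le C/n$. Next,
$$\langle U,\mathcal E^2\Pi_j\rangle=n^{-2}\sum_{s,t}\langle Z_sU,Z_t\Pi_j\rangle .$$
We split this expression into three parts.

- The terms with $s\ne t$ together have second moment at most $2n^{-2}\mathrm E\langle Z_1U,Z_2\Pi_j\rangle^2\le Cn^{-2}\mathrm E\|Z_1U\|^2\le CN^2/n^2$.
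- The terms with $s=t$ together have variance at most $CN^4/n^3$.
- Their total mean is $n^{-1}\mathrm E[\xi_U\xi_{\Pi_j}(\|\Xi\|^2-N^2)]$, since $\mathrm E\xi_U\xi_{\Pi_j}=0$. Now $\|\Xi\|^2=\|a\|^4-2\|a\|^2+N$ differs from $N^2$ by $O(N^{3/2})$ in $L^4$. The variables $\xi_U$ are orthonormal. By Bessel's inequality, the squared means sum over $U$ to at most $CN^3/n^2$.

Hence $\mathrm E\beta^2\le C(N^2/n+N^4/n^2+N^6/n^3)\le CN^2/n$, and Markov's inequality applies.

In (W), the operator $\mathcal T+\mathrm{Id}$ of case (U) is replaced by
$$\mathcal W\big(\mathcal T+\mathrm{Id}-(\hat R-I)\otimes(\hat R-I)\big)\mathcal W,\qquad\mathcal WX=\hat R^{-1/2}X\hat R^{-1/2}.$$
So each of $\mathcal E$ and $\mathcal E^2$ changes by an operator of norm $O(\sqrt{N/n})$, plus one of rank at most two and norm $O(N^2/n)$. Such a change $\mathcal P$ satisfies $\sum_j\|\mathcal P\Pi_j\|^2\le CN^2/n$. Both bounds are preserved. ∎

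Our first criterion is the maximization of $-\mathcal V$, where
$$\mathcal V(H)=\hat{\mathrm E}\Big(\sum_{i=1}^Ni\,(|y_i|^2-1)\Big)^2. \tag{9}$$

**Theorem 1.** *Assume (1), (U) and $|a_j|=1$. There are absolute constants $c,C>0$ with the following properties.*

*(i) If $n\ge CN^2$, then with probability at least $1-4e^{-cN}$, the second-order stationary points of $-\mathcal V$ are exactly the matrices $H$ for which $HG$ is separating.*

*(ii) If $n<N^2-N$, then for every data block $-\mathcal V$ has non-separating global maxima.*

*Proof:* Here $\kappa_j=-1$, and $-\mathcal V=\langle X,-\mathcal TX\rangle-\|\Lambda\|^2$ with $\lambda_i=i$. Every $\Xi(t)$ has zero diagonal, so $-\mathcal T-\operatorname{Diag}$ vanishes on diagonal matrices. By Propositions 4 and 2, $X$ is diagonal at every second-order stationary point. The weights being distinct, $S$ is then separating. Conversely, a separating $S$ gives $\mathcal V=0$. This proves (i).

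The zero-diagonal Hermitian matrices form a space of dimension $N^2-N$. In case (ii), this space contains arbitrarily small nonzero matrices $O$ orthogonal to all $\Xi(t)$. The map $A\mapsto\operatorname{off}(e^{-A}\Lambda e^A)$ is a submersion at $0$. So some $S$ has $\operatorname{off}X=O$. This $S$ is not separating, yet $\mathcal V=\hat{\mathrm E}\langle\Xi,O\rangle^2=0$. ∎

Part (i) extends to any invertible $G$, because the same block provides an exact whitening. Maximize $\log\det M$ over $M\succ0$ subject to $x(t)^HMx(t)=N$ for all $t$. For a feasible $M$, put $O=\operatorname{off}(G^HMG)$. Then $\langle\Xi(t),O\rangle$ does not depend on $t$, so
$$(1-\|\mathcal E\|)\|O\|^2\le\hat{\mathrm E}\langle\Xi,O\rangle^2=\langle\hat R-I,O\rangle^2 .$$
Proposition 4 forces $O=0$. Thus $G^HMG$ is diagonal with trace $N$, and at the optimum it equals $I$. The vector $M^{1/2}x$ is then a unitary mixture.

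Now consider general sources with $|\kappa_j|\ge\kappa_0>0$. We divide $\mathcal T$ and the $\kappa_j$ by $\kappa_0$, so that $1\le|\kappa_j|\le\bar\kappa$. For a unit row $s$ and $\Pi=s^Hs$, define the score
$$\psi(s)=\langle\Pi,\mathcal T\Pi\rangle^2-(1-\delta)\|\mathcal T\Pi\|^2-\delta/2 .$$
It compares the kurtosis of an output with its cross-cumulants.

For a set $J$ of outputs, let $\Lambda_J$ be diagonal, with zeros on $J$ and with the successive values $1,2^{-1/2},3^{-1/2},\dots$ on the other indices. Denoting the rows of $S$ by $s_i$, put
$$\Phi_J(S)=\sum_{i\in J}\psi(s_i)+\frac\gamma L\,\|\mathcal T(S^H\Lambda_JS)\|^2,\qquad\Phi=\max_J\Phi_J. \tag{10}$$

We call $(S,J)$ *terminal* if $S$ is second-order stationary for $\Phi_J$, and adding or removing one index of $J$ never raises $\Phi_J(S)$ by $\delta/8$ or more. A local maximum of $\Phi$, together with a maximizing set $J$, is terminal.

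**Proposition 5.** *There are $\delta,\gamma,c,C>0$, depending only on $\bar\kappa$, with the following property. Let $\mathcal T=\mathcal D_\kappa+\mathcal E$ be any self-adjoint operator with $(\|\mathcal E\|+\beta)\sqrt L\le c$. Then every terminal pair has $J=\{1,\dots,N\}$, and $S$ is within $C\beta$ of a separating matrix.*

*Proof:* Write $\epsilon=\|\mathcal E\|$. The constants $C$ below depend only on $\bar\kappa$. We choose $\delta$ small, and then $\gamma$ and $c$ much smaller. In particular, the last term of $\Phi_J$ lies in $[0,\delta/8]$, and $\psi$ is within $\delta/8$ of its value $\psi^0$ for $\mathcal E=0$.

*Step 1: each output in $J$ is close to a source.* For $i\in J$ we have $\psi(s_i)>-\delta/4$, since otherwise removing $i$ would gain at least $\delta/8$. By the Cauchy–Schwarz inequality,
$$-\frac{3\delta}8<\psi^0(s_i)\le\Big(\sum_j\kappa_j^2p_{ij}^2\Big)\Big(\max_jp_{ij}-1+\delta\Big)-\frac\delta2 .$$
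Hence $\max_jp_{ij}>1-\delta$, and distinct outputs select distinct sources. After relabeling the sources and changing the phases of the rows, we may assume that $s_{ii}>\sqrt{1-\delta}$ for $i\in J$. Then $\|s_i-e_i\|^2=2(1-s_{ii})\le2\delta$.

*Step 2: the total error $d^2=\sum_{i\in J}\|s_i-e_i\|^2$ is small.* For a row $v$ near $e_i$, put $\rho=|v_i|/\|v\|$ and define $r_i$ by
$$\psi(v/\|v\|)=c_i\rho+r_i(v),\qquad c_i=4(1+\delta)\kappa_i^2\ge4 .$$
We have
$$\psi^0=\kappa_i^2\big(\rho^8-(1-\delta)\rho^4\big)-\delta/2+O\big((1-\rho)^2\big).$$
So for $\mathcal E=0$, the function $r_i$ is constant up to $O(\|v-e_i\|^4)$. On $\|v-e_i\|\le1/2$, the first three derivatives of $\rho$ and of $v^Hv/\|v\|^2$ are bounded independently of $N$. The Hessian of $r_i$ therefore has norm at most $C(\sqrt\delta+\epsilon)$ on $\|v-e_i\|^2\le2\delta$.

At $e_i$, a first variation $\dot\Pi$ has zero diagonal and is supported on row and column $i$. Thus
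$$\langle\dot\Pi,\mathcal T\Pi_i\rangle=\langle\dot\Pi,\mathcal E\Pi_i\rangle,\qquad\langle\dot\Pi,\mathcal T^2\Pi_i\rangle=\langle\dot\Pi,\kappa_i\mathcal E\Pi_i+\mathcal E^2\Pi_i\rangle .$$
By (8), $\sum_i\|\nabla r_i(e_i)\|^2\le C\beta^2$.

On all matrices $S'$ near $S$, define
$$f(S')=\sum_{i\in J}\big(c_i\operatorname{Re}s'_{ii}+r_i(s'_i)\big)+\frac\gamma L\|\mathcal T(S'^H\Lambda_JS')\|^2 .$$
On the unitary group $f\le\Phi_J$, with equality at $S$. So $S$ is second-order stationary for $f$. At $S$, the Euclidean gradient and Hessian of the last term have norm at most $C\gamma/\sqrt L$. The Euclidean Hessian of $f$, like those of the $r_i$, then has norm at most
$$\theta=C(\sqrt\delta+\epsilon+\gamma)\le2/5 .$$

Let $Y$ be the Euclidean gradient of $f$ at $S$, and put $M=YS^H$. The first-order condition says that $M$ is Hermitian. For a unit column $u$, the second-order condition with $A=\sqrt{-1}\,uu^H$ gives $u^HMu\ge-\theta$. Hence, for every unitary $S'$,
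$$\operatorname{Re}\operatorname{tr}Y^H(S'-S)=-\tfrac12\operatorname{tr}\big[M(S'-S)(S'-S)^H\big]\le\tfrac\theta2\|S'-S\|^2. \tag{11}$$

Take $S'=I_J\oplus W$, where $W$ is a unitary polar factor of the block $S_{J^cJ^c}$. Unitarity of $S$ gives $\|S_{J^cJ}\|=\|S_{JJ^c}\|\le d$. Since $(1-t)^2\le1-t^2$ for each singular value $t$ of $S_{J^cJ^c}$, we also have $\|S_{J^cJ^c}-W\|\le d$. So $\|S'-S\|^2\le3d^2$.

The left side of (11) is at least $(2-\theta)d^2-C(\beta+\gamma/\sqrt L)d$. Therefore
$$d\le C(\beta+\gamma/\sqrt L). \tag{12}$$
If $J$ contains all outputs, then $\Lambda_J=0$ and the same argument gives $d\le C\beta$.

*Step 3: $J$ contains all outputs.* Suppose that $m=N-|J|\ge1$. Let $B$ and $V_0$ consist of the rows outside $J$ of $S$ and of $I$, respectively. Put $V=W^HB$, so that $\|V-V_0\|\le2d$.

For a unitary $m\times m$ matrix $U$, replacing $B$ by $UV$ keeps $S$ unitary and leaves the scores in $\Phi_J$ unchanged. The last term of $\Phi_J$ becomes $(\gamma/L)F(U)$, where $F$ has weights $i^{-1/2}$ and
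$$\mathcal A=\mathcal C^*\mathcal T^2\mathcal C,\qquad\mathcal CX=V^HXV .$$
This operator is within $C(\epsilon+d)$ of $\mathcal D_w$, where $w=(\kappa_j^2)_{j\notin J}$. Moreover, $U=W$ is second-order stationary.

By (12), $(\epsilon+d)\sqrt L\le C(c+\gamma)$. Proposition 3 then puts the first row of $W$, and hence that of $B$, within $C(c+\gamma)^{1/3}$ of a coordinate vector, up to a phase. Now $\psi^0(e_j)\ge\delta/2$, and $\psi^0$ is $C$-Lipschitz. So this row has score at least $\delta/4$. Adding it to $J$ gains at least $\delta/8$, a contradiction. ∎

**Theorem 2.** *Assume (1), either (U) or (W), and $|\kappa_j|\ge\kappa_0>0$ with arbitrary signs. There are $\delta,\gamma,c,C>0$, depending only on $K$ and $\kappa_0$, such that the following holds for $0<\alpha<1$. If $n\ge C\alpha^{-1}N^2L$, then with probability at least $1-\alpha-4e^{-cN}$, every local maximum of $\Phi$, and more generally every terminal pair, gives an output $y=\Gamma a$ with*
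$$\min_{S_0\ \mathrm{separating}}\|\Gamma-S_0\|^2\le\frac{CN^2}{\alpha n}.$$

*Proof:* Propositions 4 and 5 give this bound for $S$. In (U), $\Gamma=S$. In (W), $\Gamma=S\hat R^{-1/2}$ and $\|\hat R^{-1/2}-I\|\le CN/\sqrt n$. ∎

## 4 GRADIENT-BASED ALGORITHM

We keep the iteration of [2]. For a criterion $f$ with Euclidean gradient $\nabla f$, it is
$$H\mapsto g(H)=\operatorname{pol}\big(H+\mu\nabla f(H)\big), \tag{13}$$
where $\operatorname{pol}$ replaces all singular values by one. For the criterion (9),
$$\nabla(-\mathcal V)=-4\Lambda\,\hat{\mathrm E}\big[(y^H\Lambda y-\operatorname{tr}\Lambda)\,yz^H\big].$$
This gradient costs $O(nN^2)$ operations, as does that of the kurtosis contrast.

**Proposition 6.** *Let $f$ be a real polynomial in $\operatorname{Re}H$ and $\operatorname{Im}H$, and let $\mu>0$ be small enough. For Haar-almost every unitary start, (13) converges to a second-order stationary point of $f$.*

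*Proof:* Write $\nabla f(H)=(M+A)H$, with $M$ Hermitian and $A$ skew-Hermitian. Expanding the polar factor at $I+\mu M$ gives, uniformly in $H$,
$$g(H)=\big(I+\mu\mathcal LA+O(\mu^2\|A\|^2)\big)H .$$
Here $\Omega=\mathcal LA$ solves $\Omega(I+\mu M)+(I+\mu M)\Omega=2A$. The operator $\mathcal L=\mathrm{Id}+O(\mu)$ is symmetric and positive definite.

For small $\mu$, the fixed points of $g$ are therefore the stationary points of $f$, and
$$f(g(H))-f(H)\ge\tfrac12\|A\|\,\|g(H)-H\| .$$
The group is compact and $f$ is analytic. This ascent condition and the Łojasiewicz inequality imply that every trajectory converges [18], necessarily to a fixed point.

For small $\mu$, the differential $Dg$ is invertible everywhere. At a fixed point it equals $\mathrm{Id}+\mu\mathcal L\circ\operatorname{Hess}f$. It has an eigenvalue above one whenever the Hessian has a positive eigenvalue. For a smooth map with invertible differential, the starts converging to such fixed points form a null set [19, Theorem 2]. ∎

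On the event of Theorem 1(i), iteration (13) with $f=-\mathcal V$ and small $\mu$ thus converges to an exact separator from almost every start.

For (10) we proceed in stages, starting from $J=\emptyset$.

1. Perturb $H$ according to a law with a density on the group, so slightly that $\Phi_J$ falls by at most $\delta/16$.
2. Run (13) for $\Phi_J$ to its limit.
3. If changing one index of $J$ gains at least $\delta/8$, make the change and repeat. Otherwise stop.

Each repetition gains at least $\delta/16$, the initial value is nonnegative, and $\Phi_J\le CN$. Almost surely, the procedure stops after $O(N)$ stages at a terminal pair, to which Theorem 2 applies. The maximum over all sets $J$ is never computed.

We prove no bound on the number of gradient steps, and the constants have not been optimized.

## 5 COMPARISON WITH MARGINAL CRITERIA

An exactly computable example shows the effect of coupling the outputs. Let the sources be uniform on the unit circle, and let $G'$ be the unitary Fourier matrix. We observe $x=a$ with probability $1-\eta$ and $x=G'a$ with probability $\eta$. The wanted mixing matrix is the identity, and all expectations are exact.

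Consider a marginal criterion $\mathcal M(H)=\sum_i\mathrm E\varphi(y_i)$, where $\varphi:\mathbb C\to\mathbb R$ is a fixed $C^4$ function with bounded fourth derivatives. Since $\|x\|$ is constant, weighting the samples by their length would change nothing. Put
$$m(p)=\mathrm E\varphi\Big(\sum_j\sqrt{p_j}\,a_j\Big).$$
We assume the usual local stability condition at separation,
$$c_\varphi=-\frac d{dt}m(1-t,t,0,\dots,0)\Big|_{t=0}>0 .$$
The choice $\varphi(y)=-|y|^4$ gives, up to a constant, both $(2,2)$ contrasts of [2], because all output kurtoses are negative here.

**Proposition 7.** *There is $C_\varphi$, independent of $N$, such that $H=G'^H$ is a local maximum of $\mathcal M$ whenever $\eta>C_\varphi/N$. Every entry of this matrix has modulus $N^{-1/2}$. In contrast, for all $N$ and all $\eta\le2^{-23}$, every local maximum of $-\mathcal V$ is separating.*

*Proof:* As a function of the variables $\sqrt{p_j}$, $m$ is even in each one and has bounded fourth partial derivatives. So $m$ is $C^2$ in $p$, with second partial derivatives bounded independently of $N$. It is also symmetric. On the simplex, its Taylor expansion at the uniform vector therefore has no linear term, and its quadratic term is at most $C\sum_j(p_j-1/N)^2$.

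Since $\mathcal M$ does not depend on the phases of the rows, it suffices to consider $H=e^AG'^H$ with $A$ small, skew-Hermitian and of zero diagonal. Then
$$\sum_{i,j}\big(|H_{ij}|^2-1/N\big)^2\le4\|A\|^2/N+o(\|A\|^2).$$
The second component of the data has global matrix $e^A$. Hence
$$\mathcal M(H)-\mathcal M(G'^H)\le(4C/N-\eta c_\varphi)\|A\|^2+o(\|A\|^2),$$
which proves the first claim.

Let $\mathcal P$ be the orthogonal projector onto the traceless matrices that are diagonal in the Fourier basis. Up to a constant, $-\mathcal V/(1-\eta)$ is the function $F$ with
$$\mathcal A=\operatorname{Diag}+\frac\eta{1-\eta}\,\mathcal P .$$
Since $\mathcal P$ vanishes on diagonal matrices, Proposition 2 proves the second claim. ∎

This comparison concerns a perturbed law. It is not a lower bound on the number of i.i.d. samples needed by the contrasts of [2].
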